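# How Small Can the Coalitions Be? A Square-Root Law for Data Shapley

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value of a training point is defined through models trained on subsets of every size. A common shortcut is to train on small subsets only. We determine the error that this restriction forces, up to absolute constants. For $n$ points and a strongly convex Lipschitz loss with $d\ge3$ parameters, subsets of size $\Theta(\min\{n,\sqrt{nd}/\varepsilon\})$ are necessary and sufficient to approximate all Shapley values to total error $\varepsilon$. The upper bound is a polynomial-time algorithm that treats the learner as a black box. It needs no smoothness and never sees a data point or a gradient. Its main step reproduces the model of any large set to error $O(\sqrt d/K)$ by retraining on $K$ points at a time. We also show that averaging marginal contributions over small subsets can reverse the true ranking, and that methods which observe only test losses need a number of retrainings exponential in $d$. For convex and non-convex Stochastic Gradient Descent, we prove that subsets of nearly square-root size still determine the values.

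## 1 Introduction

Data valuation divides the credit for a trained model among its training points. The standard rule is the Shapley value (Ghorbani and Zou 2019; Jia et al. 2019), which averages the marginal contribution of a point over subsets, or *coalitions*, of all sizes. Estimating it by sampling requires retraining on a constant fraction of the data many times.

Watson et al. (2023) argue that large coalitions can be avoided. For a stable learner, one point changes the utility of a coalition of size $k$ by $O(1/k)$, so fewer samples are needed at larger sizes. They propose $\delta$-Shapley, which discards large coalitions altogether, and find that it correlates well with the Shapley value in experiments. Their guarantees for the Shapley value, however, still sample every size.

Stability does not close this gap. The bounds $O(1/k)$ form a harmonic series, so the sizes between $\sqrt n$ and $n$ can contribute as much as all smaller sizes together. This leaves a basic question: if the learner may be trained on at most $K$ points at a time, how accurately can the Shapley values be recovered?

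**Our Contributions.** We answer this question for strongly convex Lipschitz losses, the core setting of Watson et al. In natural units, the best possible worst-case error, summed over all $n$ points, is

$$\Theta\!\left(\ln\Big(1+\frac{\sqrt{n\min\{d,K\}}}{K}\Big)\right).$$

The threshold therefore lies at $K\approx\sqrt{nd}$, the geometric mean of the data size and the model size.

The main step is an algorithm that replaces a large coalition by a small one with nearly the same trained model. A random subset of size $K$ has error of order $1/\sqrt K$. A subset that balances the gradients at the large coalition's optimum has error of order $\sqrt d/K$, but neither this optimum nor the gradients are available. We show that such accuracy can be reached from the trained models alone. Whenever two subsets that balance our current guesses of the gradients produce different models, the difference improves the guesses.

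The algorithm selects its coalitions adaptively and inspects the trained parameters. Two further results explain these choices. Every nonnegative average of marginal contributions over small coalitions can have the wrong sign at every point, already for $d=2$. Any small-coalition method that observes only test losses needs exponentially many retrainings to improve on truncation.

Finally, we show that small coalitions determine the Shapley values of Stochastic Gradient Descent (SGD) with a fixed data order, for convex and non-convex losses.

All results are worst-case statements about the *size* of the training sets. The algorithm uses polynomially many retrainings, and we do not claim a reduction in wall-clock time. Proofs are in the Appendix.

## 2 Technical Background

Throughout, $D=\{1,\dots,n\}$ with $n\ge2$, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between statements. We write $\mathbf 1_S$ for the indicator vector of $S$, and $\bar g_S$ for the mean of vectors $g_i$ over $i\in S$.

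### 2.1 The Shapley value

Let $v$ be a utility function on subsets of $D$ with $v(\emptyset)=0$. Another known value of $v(\emptyset)$ would shift all Shapley values equally. *Layer* $k$ consists of the coalitions of size $k$, and $\mathbb E_k$ denotes expectation over a uniform coalition $S$ in this layer.

Let $\phi_i^k$ be the average of $v(S\cup i)-v(S)$ over the coalitions $S\not\ni i$ in layer $k$. The Shapley value of $i$ is

$$\varphi_i=\frac1n\sum_{k=0}^{n-1}\phi_i^k .$$

A $\delta$-Shapley value with upper size bound $K$ is a nonzero, nonnegative combination of $\phi_i^0,\dots,\phi_i^{K-1}$.

We use a standard regrouping of the sum by coalition size (Kolpaczki et al. 2024; Li and Yu 2024). For $1\le k\le n-1$, put

$$\omega_k=\frac1k+\frac1{n-k},\qquad \Lambda_k(v)=\omega_k\,\mathbb E_k\Big[\Big(\mathbf 1_S-\frac kn\mathbf 1_D\Big)v(S)\Big]\in\mathbb R^n .$$

**Lemma 1.** *For every $v$,*

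$$\varphi=\frac{v(D)}n\mathbf 1_D+\sum_{k=1}^{n-1}\Lambda_k(v).$$

*For every $b\in\mathbb R$ and all $j,k\le n-1$,*

$$\|\Lambda_k(v)\|_1\le\sqrt{2\omega_k\,\mathbb E_k(v(S)-b)^2},\qquad \sum_{k=1}^{j}\sqrt{2\omega_k}\le6\sqrt j .$$

### 2.2 Machine learning with limited coalitions

**Definition 1 (Strongly convex problem).** A problem consists of a closed convex set $W\subseteq\mathbb R^d$, training losses $\ell_1,\dots,\ell_n$ that are $\lambda$-strongly convex and $L$-Lipschitz on $W$, and an $L$-Lipschitz test loss $\mathcal L$. The model and utility of a nonempty coalition are

$$w_S=\arg\min_{w\in W}\frac1{|S|}\sum_{i\in S}\ell_i(w),\qquad v(S)=-\mathcal L(w_S).$$

Differentiability is not assumed. Our upper bounds also hold when $\ell_i=f_i+R$, where $f_i$ is convex and $L$-Lipschitz and $R:\mathbb R^d\to\mathbb R$ is a shared $\lambda$-strongly convex regularizer. This covers support vector machines and regularized logistic regression.

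The natural unit of utility is $B=L^2/\lambda$, since these learners have uniform stability $O(B/k)$ on $k$ points (Bousquet and Elisseeff 2002).

**Definition 2 ($K$-limited method).** A $K$-limited method is a randomized algorithm that knows $n,d,L,\lambda$. It adaptively queries coalitions $T$ with $1\le|T|\le K$, receives $w_T$ and $v(T)$, and outputs $\hat\varphi\in\mathbb R^n$. It is *utility-only* if it receives just $v(T)$. We write $\mathrm{Err}(n,d,K)$ for the infimum, over $K$-limited methods, of the worst-case value of $\mathbb E\|\hat\varphi-\varphi\|_1$.

The $\ell_1$ error is the total amount of misallocated credit. An error of $\varepsilon B$ means an average error of $\varepsilon B/n$ per point. Accuracy on roughly this scale is needed, because an equal split of $v(D)$ already has total error $O(B\ln n)$, by (1) below.

## 3 Coalition Size for Strongly Convex Optimization

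Write $d_K=\min\{d,K\}$.

**Theorem 1 (Square-root law).** *For all $n\ge C$, $d\ge3$ and $1\le K\le n/2$,*

$$cB\ln\Big(1+\frac{\sqrt{n\,d_K}}K\Big)\le\mathrm{Err}(n,d,K)\le CB\ln\Big(1+\frac{\sqrt{n\,d_K}}K\Big).$$

*The upper bound is attained in polynomial time. In particular, for $\varepsilon$ below an absolute constant, the least coalition size that permits error $\varepsilon B$ is $\Theta(\min\{n,\sqrt{nd}/\varepsilon\})$.*

The theorem combines Theorems 3 and 4 below.

### 3.1 Imitating a large coalition

The first ingredient relates the distance between two models to an imbalance of gradients at a single point.

**Lemma 2.** *For every nonempty $S$ there are vectors $g_i\in\mathbb R^d$, $i\in S$, with $\|g_i\|\le L$, such that every nonempty $T\subseteq S$ satisfies*

$$\lambda\|w_T-w_S\|^2\le\langle\bar g_T-\bar g_S,\;w_S-w_T\rangle .$$

*In particular, $\|w_T-w_S\|\le\|\bar g_T-\bar g_S\|/\lambda$.*

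Apply this with $D$ as the larger set. The variance formula for sampling without replacement and Lemma 1 give

$$\mathbb E_k\big(v(S)-v(D)\big)^2\le B^2\frac{n-k}{k(n-1)},\qquad\|\Lambda_k(v)\|_1\le\frac{2B}k. \tag{1}$$

Discarding the layers above $K$ thus costs $O(B\ln(n/K))$. We call this the truncation error.

The second ingredient is the cube method of survey sampling, finished by pivotal rounding (Deville and Tillé 1998, 2004).

**Lemma 3 (Balanced sampling).** *Let $|S|>K$, and let $u_i\in\mathbb R^d$, $i\in S$, have norm at most $L$. In polynomial time one can draw $T\subseteq S$ with $|T|=K$ such that*

$$\Pr(i\in T)=\frac K{|S|}\ \text{ for all }i\in S,\qquad\mathbb E\|\bar u_T-\bar u_S\|^2\le\frac{dL^2}{K^2}.$$

If the vectors $g_i$ were known, the two lemmas would give a good small coalition at once. But they are subgradients at $w_S$, the model that we are not allowed to train. Algorithm 1 balances guesses $\hat g_i$ in their place.

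**Algorithm 1: Imitate$(S)$**

1. If $|S|\le K$, return $S$. Otherwise, if $d\ge K$, return a uniform $K$-subset of $S$.
2. Set $\hat g_i=0$ for all $i\in S$, and set $N=\lceil|S|K/d\rceil$.
3. For $t=1,\dots,N$:
   - Draw $T_t$ and $T_t'$ independently by Lemma 3 with $u_i=\hat g_i$. Query both.
   - For every $i\in S$, set
   $$\hat g_i\leftarrow\Pi\Big(\hat g_i-\frac\lambda2\Big(\mathbf 1_{T_t}(i)-\frac K{|S|}\Big)\big(w_{T_t}-w_{T_t'}\big)\Big),$$
   where $\Pi$ is projection onto the ball of radius $L$.
4. Return $T_t$ for a uniformly random $t\in\{1,\dots,N\}$.

**Theorem 2.** *For all $d,K\ge1$ and every nonempty $S$, Algorithm 1 makes at most $2\lceil|S|K/d\rceil$ queries and returns $T\subseteq S$ with $|T|\le K$ and*

$$\mathbb E\|w_T-w_S\|^2\le\frac{8\,d_K\,L^2}{\lambda^2K^2}.$$

The proof does not require the guesses to converge. It shows that each round either already produces models close to $w_S$, or reduces the expected distance from the guesses to the true subgradients. The second model $w_{T_t'}$ stands in for the unknown $w_S$. This substitution creates no bias, because every point of $S$ has the same inclusion probability.

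### 3.2 Estimating the Shapley values

Set

$$\theta=\frac{\sqrt{8d_K}}K,\qquad k_0=\min\{n-1,\lfloor\theta^{-2}\rfloor\}.$$

Let $\tilde v(S)$ be the utility of the coalition returned by a fresh call to Imitate$(S)$. Its root mean square error is at most $B\theta$. By (1), utilities in layer $k$ have standard deviation at most $B/\sqrt k$, so we use imitation up to layer $k_0$.

**Algorithm 2: Shapley values with sampling accuracy $a$**

1. Set $b=\tilde v(D)$ and $M=3n(3+\ln n)/a^2$.
2. For each $k\le k_0$, draw $m_k=\lceil M\omega_k\rceil$ independent uniform coalitions $S_{k,j}$ from layer $k$.
3. Return
$$\hat\varphi=\frac bn\mathbf 1_D+\sum_{k=1}^{k_0}\frac{\omega_k}{m_k}\sum_{j=1}^{m_k}\Big(\mathbf 1_{S_{k,j}}-\frac kn\mathbf 1_D\Big)\big(\tilde v(S_{k,j})-b\big).$$

**Theorem 3.** *For all $d,K\ge1$ and $0<a\le1$, Algorithm 2 is $K$-limited, calls Algorithm 1 at most $Cn\ln^2n/a^2$ times, and satisfies*

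$$\mathbb E\|\hat\varphi-\varphi\|_1\le CB\ln\Big(1+\frac{\sqrt{n\,d_K}}K\Big)+aB .$$

### 3.3 A matching lower bound

**Theorem 4.** *Let $n\ge C$, $d\ge3$ and $1\le K\le n/2$. There are two strongly convex problems, with the same linear test loss, whose models coincide on every coalition of size at most $K$ and whose Shapley values satisfy*

$$\|\varphi^+-\varphi^-\|_1\ge cB\ln\Big(1+\frac{\sqrt{n\,d_K}}K\Big).$$

*The training losses are smooth, with condition number at most 3.*

The construction uses about $d_K$ rare types of data, each with frequency about $1/(2K)$. A small coalition either misses a rare type or overrepresents it, while a large coalition has nearly the right proportions. The two learners differ only near those proportions.

The same construction shows that the rate in Theorem 2 is optimal. It also explains why we measure total error: a single exceptional point can have a value of order $B\ln(n/K)/n$ that no $K$-limited method detects. Both facts are verified after the proof of Theorem 4.

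## 4 Convex and Non-convex Stochastic Gradient Descent

### 4.1 SGD as an approximate solver

The algorithms do not need exact minimizers.

**Corollary 3.1.** *Suppose that each query uses fresh randomness and returns a point $\tilde w_T\in W$, together with its test loss, where $\mathbb E\|\tilde w_T-w_T\|^2\le L^2/(\lambda^2K^4)$. Then Theorems 2 and 3 hold with their error bounds multiplied by an absolute constant.*

Projected SGD reaches this accuracy in a number of steps polynomial in $K$ (Rakhlin, Shamir, and Sridharan 2012).

### 4.2 Coalition size for fixed subsequences

Now let the utility be defined by the SGD run itself. We follow the fixed subsequence interpretation of Watson et al., in which every coalition inherits one global data order.

Let the losses $\ell_i:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz with $\beta$-Lipschitz gradients, and let $\mathcal L$ be $L$-Lipschitz. On a coalition $S$, SGD starts from a fixed point and makes $E$ passes through $S$ in increasing order of index. The step size in pass $e$ is $\alpha_e/|S|$, so that every coalition receives the same total step size $\tau=\sum_e\alpha_e$. The utility is minus the test loss of the last iterate.

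**Theorem 5.** *Consider two such problems with the same schedule. If their utilities agree on all coalitions of size at most $K$, then*

$$\|\varphi-\varphi'\|_1\le CL^2\tau\,\Gamma\,\frac{\sqrt{n\,(dE+\ln n)}}K .$$

*Here $\Gamma=e^{\beta\tau}$ in general, and $\Gamma=1+\beta\tau$ if the losses are convex and every $\alpha_e\le2/\beta$.*

For a fixed schedule and fixed $L,\beta$, coalitions of size $O(\sqrt{n(d+\ln n)}/\varepsilon)$ therefore determine the values to error $\varepsilon$, without convexity. This is an information-theoretic statement, and we do not give an efficient algorithm for it.

The size is optimal for $d\ge\ln n$. With linear losses $\ell_i(w)=-\langle z_i,w\rangle$, one pass from the origin with $\tau=1$ outputs $\bar z_S$. The games in the proof of Theorem 4 are Lipschitz functions of $\bar z_S$, so they arise here from two choices of test loss.

## 5 Limits of Layer Averages and $\delta$-Shapley

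For constant $d$, coalitions of size about $\sqrt n$ contain enough information to recover the Shapley values. Averaging marginal contributions over them can nevertheless give the opposite answer.

**Theorem 6.** *Let $n$ be even and $1\le K\le n/C$. There is a smooth strongly convex problem with $d=2$, and signs $x_i\in\{-1,1\}$ summing to zero, such that for every $i$*

$$x_i\,\phi_i^k<0\ \text{ for all }0\le k<K,\qquad\text{while}\qquad x_i\,\varphi_i\ge\frac{cB}n\ln\frac nK .$$

Every $\delta$-Shapley value with upper size bound $K$ then has the wrong sign at every point. It ranks all harmful points above all helpful ones. The constant $C$ is large, so the theorem does not address the bands between $n/5$ and $2n/3$ used in the experiments of Watson et al. It rules out a general guarantee for bands of size $o(n)$.

One might hope to combine the test losses of small coalitions in a better way. This is possible in principle, but requires exponentially many of them.

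**Theorem 7.**

*(a) If two strongly convex problems have equal utilities on all coalitions of size at most $K$, then $\|\varphi-\varphi'\|_1\le CB\ln(1+\sqrt{n\,d_K}/K)$.*

*(b) Let $d\ge3$ and $1\le K\le n/C$. Every utility-only $K$-limited method that makes at most $\frac14(n/K)^{(d-2)/8}$ queries has expected $\ell_1$ error at least $cB\ln(n/K)$ on some smooth strongly convex problem.*

For example, take $d=\lceil\ln n\rceil$ and $K=\lceil n^{2/3}\rceil$. Algorithm 2 achieves error $o(B)$ in polynomial time. Every utility-only method with polynomially many queries has worst-case error $\Omega(B\ln n)$, the same order as an equal split.

## 6 Related Work

The closest work is Watson et al. (2023), from which we take the question, the strongly convex setting and the fixed subsequence interpretation. Small coalitions are also favored by truncated Monte Carlo (Ghorbani and Zou 2019) and Beta Shapley (Kwon and Zou 2022). Covert et al. (2024) extrapolate layer averages with fitted scaling laws, and Tamine et al. (2026) study the asymptotics of Shapley values for utilities that depend on the empirical distribution.

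Liu et al. (2026) and Mao and Liu (2026) obtain fast estimators for smooth learners by differentiating weighted fits to the full dataset. They use derivatives and full-size training, and their regularizer does not scale with the coalition. We know of no earlier matching bounds on the coalition size needed for general strongly convex losses.

Rounding under linear constraints goes back to Beck and Fiala (1981), and discrepancy is a known route to quadratically smaller summaries (Karnin and Liberty 2019; Dwivedi and Mackey 2021). Gradient information is widely used for subset selection (Mirzasoleiman, Bilmes, and Leskovec 2020; Inane et al. 2026). Hanneke et al. (2025) show that $d+1$ *weighted* points can reproduce a strictly convex minimizer. Lu, Guo, and De Sa (2022) balance prefix sums of gradients to order SGD, an idea that we use in Theorem 5. Given this work, the existence of a good small coalition is not surprising. The contribution of Theorem 2 is to find one from unweighted retraining alone.

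The usual black-box way to combine small models is to average them. This works under smoothness of the Hessian (Zhang, Duchi, and Wainwright 2013) but can give no benefit in general (Shamir, Srebro, and Zhang 2014). Our potential argument is of perceptron type, as in the Isotron (Kalai and Sastry 2009) and online inverse optimization (Bärmann, Pokutta, and Schneider 2017). We combine it with balanced sampling to handle the unknown optimum.

## 7 Conclusion

For strongly convex learning, coalitions of size about $\sqrt{nd}$ suffice to recover the Shapley values, and smaller ones do not. Layer averages miss this threshold, while adaptively balanced coalitions reach it in polynomial time. Two questions remain open: the least number of retrainings needed at the threshold, and whether an efficient algorithm exists for non-convex SGD.

## Appendix

We repeatedly use the variance formula for sampling without replacement. For any vectors $u_1,\dots,u_n$,

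$$\mathbb E_k\|\bar u_S-\bar u_D\|^2=\frac{n-k}{k(n-1)}\cdot\frac1n\sum_i\|u_i-\bar u_D\|^2. \tag{2}$$

### A.1 Proofs of Lemmas 1–3

**Proof of Lemma 1.** Let $\mu_k=\mathbb E_kv(S)$ and $\psi_{i,k}=\mathbb E_k[(\mathbf 1_S(i)-k/n)v(S)]$. Note that $\psi_{i,0}=\psi_{i,n}=0$. In layer $k$, the mean utility is $\mu_k+\frac nk\psi_{i,k}$ given $i\in S$, and $\mu_k-\frac n{n-k}\psi_{i,k}$ given $i\notin S$. Hence

$$\phi_i^k=\mu_{k+1}-\mu_k+\frac n{k+1}\psi_{i,k+1}+\frac n{n-k}\psi_{i,k}. \tag{3}$$

Averaging over $k$ gives the decomposition.

For $x\in\{-1,1\}^n$ and $X=\sum_{i\in S}x_i$, we have $\langle x,\Lambda_k(v)\rangle=\omega_k\operatorname{Cov}(X,v(S))$. By (2), $\operatorname{Var}X\le k(n-k)/(n-1)\le2/\omega_k$. Applying Cauchy–Schwarz and maximizing over $x$ gives the norm bound.

Finally, $\sqrt{\omega_k}\le k^{-1/2}+(n-k)^{-1/2}$. Each of the two terms sums to at most $2\sqrt j$ over $k\le j$, and $4\sqrt2\le6$. ∎

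**Proof of Lemma 2.** We treat both forms of the loss together, taking $f_i=\ell_i$ and $R=0$ under Definition 1. Extend $f_i$ to a convex $L$-Lipschitz function on $\mathbb R^d$ by $w\mapsto\inf_{u\in W}\{f_i(u)+L\|w-u\|\}$. Let $R_W$ equal $R$ on $W$ and $+\infty$ elsewhere.

Optimality of $w_S$ gives $g_i\in\partial f_i(w_S)$ with $-\bar g_S\in\partial R_W(w_S)$. These vectors have norm at most $L$. The function $F_T=\frac1{|T|}\sum_{i\in T}f_i+R_W$ is $\lambda$-strongly convex, and

$$\bar g_T-\bar g_S\in\partial F_T(w_S),\qquad0\in\partial F_T(w_T).$$

The claim is the strong monotonicity of $\partial F_T$. ∎

**Proof of Lemma 3.** We maintain $p\in[0,1]^S$, starting from $p_i=K/|S|$. Let $\xi\ne0$ be supported on the fractional coordinates of $p$. Let $t_+,t_->0$ be maximal such that $p+t_+\xi$ and $p-t_-\xi$ lie in $[0,1]^S$. A *move along $\xi$* goes to the first point with probability $t_-/(t_++t_-)$, and to the second otherwise. The coefficient of $\xi$ has mean zero and variance $t_+t_-$. At least one more coordinate becomes integral.

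While more than $d+1$ coordinates are fractional, there is such a $\xi$ with $\sum_i\xi_i=0$ and $\sum_i\xi_iu_i=0$. Move along it. This preserves both $\sum_ip_i=K$ and $\sum_ip_iu_i$.

Afterwards, move along $e_i-e_j$ for pairs of fractional coordinates. Since $\sum_ip_i$ is an integer, there is never exactly one fractional coordinate. This phase therefore ends at some $p=\mathbf 1_T$ after at most $d$ moves. Each has $t_++t_-\le1$, so it changes $\sum_ip_iu_i$ by a martingale increment with second moment at most $\frac14\|u_i-u_j\|^2\le L^2$.

The total change is $K(\bar u_T-\bar u_S)$, and its second moment is at most $dL^2$. The inclusion probabilities are correct because $p$ is a martingale. ∎

### A.2 Proof of Theorem 2

The case $|S|\le K$ is trivial. If $d\ge K$, Lemma 2 and (2) give the bound $L^2/(\lambda^2K)$. Assume now that $|S|>K>d$.

Let $G$ be the matrix whose columns are the vectors $g_i$ of Lemma 2. Let $\hat G_t$ be the matrix of guesses at the start of round $t$, and put $V_t=\|\hat G_t-G\|_F^2$. Then $V_1\le|S|L^2$.

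Condition on the history before round $t$, and write

$$q=\mathbf 1_{T_t}-\frac K{|S|}\mathbf 1_S,\qquad w=w_{T_t},\qquad w'=w_{T_t'},\qquad\rho_t^2=\mathbb E\|w-w_S\|^2 .$$

Projection onto the ball does not increase the distance to $g_i$. Therefore

$$V_{t+1}\le V_t-\lambda\big\langle(\hat G_t-G)q,\,w-w'\big\rangle+\frac{\lambda^2}4\|q\|^2\|w-w'\|^2. \tag{4}$$

Consider the middle term. Since $\mathbb Eq=0$ and $w'$ is independent of $q$, replacing $w'$ by $w_S$ does not change its expectation. Since $Gq=K(\bar g_{T_t}-\bar g_S)$, Lemma 2 gives

$$-\langle Gq,\,w-w_S\rangle\ge\lambda K\|w-w_S\|^2 .$$

Lemma 3 gives $\mathbb E\|\hat G_tq\|^2\le dL^2$. By Cauchy–Schwarz,

$$\mathbb E\big\langle(\hat G_t-G)q,\,w-w'\big\rangle\ge\lambda K\rho_t^2-L\sqrt d\,\rho_t .$$

For the last term of (4), we have $\|q\|^2\le K$. Also $\mathbb E\|w-w'\|^2\le2\rho_t^2$, because $w$ and $w'$ are independent and identically distributed. Combining these bounds,

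$$\mathbb EV_{t+1}\le V_t-\frac{\lambda^2K}2\rho_t^2+\lambda L\sqrt d\,\rho_t\le V_t-\frac{\lambda^2K}4\rho_t^2+\frac{dL^2}K. \tag{5}$$

Take full expectations and sum over $t$. Since $V_{N+1}\ge0$ and $N\ge|S|K/d$,

$$\frac{\lambda^2K}4\cdot\frac1N\sum_{t=1}^N\mathbb E\rho_t^2\le\frac{|S|L^2}N+\frac{dL^2}K\le\frac{2dL^2}K .$$

The average of $\mathbb E\rho_t^2$ is the mean squared error of the returned coalition. ∎

### A.3 Proof of Theorem 3

The number of calls is $1+\sum_km_k\le n+2M(1+\ln n)$.

By Theorem 2, $\mathbb E(\tilde v(S)-v(S))^2\le B^2\theta^2$ for every $S$. Put $v^*(S)=\mathbb E\tilde v(S)$, so that $|v^*-v|\le B\theta$. Given $b$, the layer-$k$ term of $\hat\varphi$ has mean $\Lambda_k(v^*)$. By Lemma 1, the error splits into four parts.

*The full coalition.* This contributes $\mathbb E|b-v(D)|\le B\theta$. Since $\theta\le\sqrt8$, this is at most $3B\min\{1,\theta\sqrt n\}$.

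*The bias.* By Lemma 1,

$$\sum_{k\le k_0}\|\Lambda_k(v^*-v)\|_1\le6B\theta\sqrt{k_0}\le6B\min\{1,\theta\sqrt n\}.$$

*The omitted layers.* These exist only if $k_0<n-1$. In that case $n\theta^2>1$ and $k_0+1>\theta^{-2}$. By (1), they contribute at most

$$\sum_{k=k_0+1}^{n-1}\frac{2B}k\le2B\big(1+\ln(n\theta^2)\big).$$

*The sampling error.* Given $b$, the samples are independent. In layer $k$ we have $\|\mathbf 1_S-\frac kn\mathbf 1_D\|^2=1/\omega_k$. By (1), $\mathbb E(\tilde v(S)-b)^2\le3B^2(2\theta^2+1/k)$. The expected squared Euclidean norm of the sampling error is therefore at most

$$\sum_{k\le k_0}\frac{\omega_k}{m_k}\,3B^2\Big(2\theta^2+\frac1k\Big)\le\frac{3B^2(3+\ln n)}M=\frac{a^2B^2}n .$$

Its expected $\ell_1$ norm is thus at most $aB$.

The first three parts total $O(B\ln(1+\theta\sqrt n))$, which proves the theorem. ∎

### A.4 Proof of Corollary 3.1

Let $\zeta=L/(\lambda K^2)$, and repeat the proof of Theorem 2 with the approximate models in (4). The second model is still independent of $q$.

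Since $\|(\hat G_t-G)q\|\le4KL$, the bound on the middle term worsens by at most $4\lambda KL\zeta$. The last term has expectation at most $\frac{\lambda^2K}2(\rho_t+\zeta)^2$. By Lemma 2, $\rho_t\le2L/\lambda$, so this exceeds the previous bound by at most $3\lambda KL\zeta$.

The right side of (5) therefore grows by at most $7L^2/K$, and the constant 8 in Theorem 2 becomes 36. The reported utilities have root mean square error $O(B\theta)+L\zeta=O(B\theta)$. This is the only accuracy property used in the proof of Theorem 3. ∎

### A.5 Proof of Theorem 4

We first prove two lemmas, which also serve for Theorems 6 and 7. The first realizes functions of the data mean as utilities of strongly convex problems.

Call $h:\mathbb R^{d-1}\to\mathbb R$ *admissible* if it is a sum of at most two terms of the form $rH((z-z_0)/r)$. In each term, $0<r\le1$, and $H$ is $C^2$ with $|H|$, $\|\nabla H\|$ and $\|\nabla^2H\|_{\mathrm{op}}$ at most 100.

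**Lemma 4.** *There is an absolute constant $\gamma>0$ with the following property. Let $h$ be admissible, and let $z_1,\dots,z_n\in\mathbb R^{d-1}$ have norm at most 2. Then there are two strongly convex problems with*

$$v^\pm(S)=\pm\gamma B\,h(\bar z_S)\quad\text{for all nonempty }S.$$

*They share a linear test loss, their training losses are smooth with condition number at most 3, and their models coincide whenever $h(\bar z_S)=0$.*

*Proof.* Define $J(z,u)$, for $u\in\mathbb R$, by replacing each term of $h$ with $r^2H((z-z_0)/r)\sin(u/r)$. Then $\|\nabla^2J\|_{\mathrm{op}}\le400$ and $\nabla J(z,0)=(0,h(z))$.

The functions $\Phi_\pm=\frac12\|\cdot\|^2\pm J/800$ have Hessians between $\frac12I$ and $\frac32I$. Their convex conjugates $\Phi_\pm^*$ thus have Hessians between $\frac23I$ and $2I$. Put

$$\ell_i^\pm(w)=\Phi_\pm^*(w)-\langle(z_i,0),w\rangle,\qquad\mathcal L(w)=-w_d .$$

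The minimizer for $S$ is $\nabla\Phi_\pm(\bar z_S,0)=(\bar z_S,\pm h(\bar z_S)/800)$. It lies in the ball $W$ of radius 3. Each $\nabla\ell_i^\pm$ is 2-Lipschitz and vanishes at the model of $\{i\}$, so $\ell_i^\pm$ is 12-Lipschitz on $W$.

This proves the lemma for $(L,\lambda)=(12,\frac23)$, where $B=216$. In general, replace $W$ by $\sigma W$, and replace each training or test loss $f(w)$ by $\frac B{216}f(w/\sigma)$, with $\sigma=L/(18\lambda)$. ∎

**Lemma 5.** *Let $x\in\{-1,0,1\}^n$ have sum zero and at least $n/4$ nonzero entries, and put $X=\sum_{i\in S}x_i$. For every $v$,*

$$\|\varphi\|_1\ge\langle x,\varphi\rangle=\sum_{k=1}^{n-1}\omega_k\,\mathbb E_k[X\,v(S)].$$

*In each layer $1\le k\le n-1$, we have $\mathbb E_kX^2\le\min\{k,2/\omega_k\}$, and $X^2\ge1/(8\omega_k)$ holds with probability at least $p_0=1/768$.*

*Proof.* The identity follows from Lemma 1. By (2), $\frac1{4\omega_k}\le\mathbb E_kX^2\le\frac{k(n-k)}{n-1}$, which gives the upper bound.

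The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding 1963, Theorem 4). Applied to $S$ and to its complement, this gives $\mathbb E_kX^4\le3\min\{k,n-k\}^2\le12/\omega_k^2$. By the Paley–Zygmund inequality, $X^2\ge\frac12\mathbb E_kX^2$ with probability at least $\frac14\cdot\frac1{16}\cdot\frac1{12}$. ∎

**The utility function.** Let $\chi(y)=\max\{0,1-\|y\|^2\}^3$. In every dimension, $\chi$ is $C^2$ with $\|\nabla\chi\|\le6$ and $\|\nabla^2\chi\|_{\mathrm{op}}\le30$. Write $z=(x,y)\in\mathbb R\times\mathbb R^{d-2}$, and consider the admissible function

$$h(x,y)=r\tanh(x/r)\,\chi\big((y-y_0)/r\big). \tag{6}$$

Let the data be $z_i=(x_i,y_i)$, with $x$ as in Lemma 5. Since $\bar x_S=X/|S|$, we always have $X\,h(\bar z_S)\ge0$.

Suppose that $|S|=k$, $X^2\ge1/(8\omega_k)$ and $\|\bar y_S-y_0\|\le r/2$. Using $\tanh t\ge\frac34\min\{t,1\}$ for $t\ge0$, and $\omega_k\ge1/k$, we obtain

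$$\omega_k\,X\,h(\bar z_S)\ge c\min\Big\{\frac r{\sqrt k},\frac1k\Big\}. \tag{7}$$

**The data.** Put

$$m=\min\{d-2,K\}\ge\frac{d_K}3,\qquad\nu=\frac1n\Big\lfloor\frac n{2K}\Big\rfloor\in\Big[\frac1{4K},\frac1{2K}\Big].$$

For each $j\le m$, give $\nu n$ points the values $x_i=0$ and $y_i=e_j$. These *rare* points number at most $n/2$. The remaining points have $y_i=0$ and $x_i=\pm1$ in equal numbers, with one $x_i=0$ if parity requires it.

In (6), take $y_0=\bar y_D=\nu\sum_{j\le m}e_j$ and $r=\nu\sqrt m$. Then $r\ge c\sqrt{d_K}/K$ and $r^2\le1/(4K)$. Apply Lemma 4.

**Small coalitions.** If $|S|\le K$, each of the first $m$ coordinates of $\bar y_S$ is either 0 or at least $1/K\ge2\nu$. Hence $\|\bar y_S-y_0\|\ge r$ and $h(\bar z_S)=0$. The two models coincide.

**Large coalitions.** By (2) and Markov's inequality, in layer $k$,

$$\Pr\big(\|\bar y_S-y_0\|>r/2\big)\le\frac{4m\nu(n-k)}{r^2k(n-1)}\le\frac{32K(n-k)}{kn}. \tag{8}$$

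Let $\kappa=p_0/64$, and call $k$ *good* if $K(n-k)\le\kappa kn$. In a good layer, the conditions of (7) hold with probability at least $p_0/2$. All terms in Lemma 5 are nonnegative, so

$$\|\varphi^+\|_1\ge cB\sum_{k\text{ good}}\min\Big\{\frac r{\sqrt k},\frac1k\Big\}.$$

We bound this sum in two ways.

- Since $K\le n/2$, every $k\ge(1-\kappa)n$ is good. For $n\ge1/\kappa$, these layers contribute at least $\frac\kappa2\min\{r\sqrt n,1\}$.
- Since $r^{-2}\ge K$, every $k\ge1/(\kappa r^2)$ is good. If $r^2n\ge4/\kappa^2$, these layers contribute at least $\ln(\kappa r^2n/2)\ge\frac12\ln(r^2n)$.

Together they give $\|\varphi^+\|_1\ge cB\ln(1+r\sqrt n)$. Since $\varphi^-=-\varphi^+$, Theorem 4 follows. ∎

**Optimality of Theorem 2.** Delete the factor $\tanh(x/r)$ from (6). The models still coincide on small coalitions, while $v^+(D)-v^-(D)=2\gamma Br$. The shared test loss is $L$-Lipschitz, so $\|w_D^+-w_D^-\|\ge cL\sqrt{d_K}/(\lambda K)$.

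**A single exceptional point.** Use one rare type, so that $r=\nu$. Set $x_i=1$ for one non-rare point $i$, and $x_j=0$ for all other points. The models again coincide on small coalitions, and $h$ vanishes on coalitions without $i$.

Let $k\ge K/\kappa$. A uniform $k$-set containing $i$ can be obtained from a uniform $k$-set by at most one swap, which changes $\bar y_S$ by at most $1/k\le r/4$. By (8), such a set has $\|\bar y_S-y_0\|\le3r/4$ with probability at least $1/2$. Hence $\phi_i^{k-1}\ge cB/k$ for $v^+$. All other layers contribute nonnegatively, so $\varphi_i^+=-\varphi_i^-\ge cB\ln(n/K)/n$ when $K\le n/C$.

### A.6 Proof of Theorem 1

For the upper bound, apply Theorem 3 with $a=n^{-1/2}$. The term $aB$ is absorbed because $\sqrt{nd_K}/K\ge2/\sqrt n$.

For the lower bound, a $K$-limited method has the same output distribution on the two problems of Theorem 4. On one of them, its expected error is at least $\frac12\|\varphi^+-\varphi^-\|_1$.

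For the last assertion, $K\ge C\sqrt{nd}/\varepsilon$ suffices by Theorem 3, and $K=n$ always suffices. Conversely, suppose that error $\varepsilon B$ is possible with $K\le n/2$. For small $\varepsilon$, the lower bound forces $\sqrt{nd_K}/K\le C\varepsilon<1$. This excludes $d_K=K$, and so $K\ge\sqrt{nd}/(C\varepsilon)$. ∎

### A.7 Proof of Theorem 5

We use the following theorem of Banaszczyk (2012). Any sequence of at most $n$ vectors in the unit ball of $\mathbb R^m$ can be given signs so that every signed prefix sum has norm at most $C(\sqrt m+\sqrt{\ln n})$.

Fix $S$ with $s=|S|>K$. Let $g_{e,i}$ and $g'_{e,i}$ be the gradients used at point $i$ in pass $e$ when the two problems are run on $S$. Define

$$u_i=\Big(1,\ \big(\sqrt{\alpha_e/\tau}\;g_{e,i}/L\big)_{e\le E},\ \big(\sqrt{\alpha_e/\tau}\;g'_{e,i}/L\big)_{e\le E}\Big)\in\mathbb R^{1+2dE}.$$

Then $\|u_i\|\le\sqrt3$. Let $\Delta=C\sqrt{dE+\ln n}$ be the resulting bound on signed prefix sums. We will show that

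$$|v(S)-v'(S)|\le96L^2\tau\Gamma\Delta/K. \tag{9}$$

The theorem follows, because Lemma 1 gives $\|\varphi-\varphi'\|_1\le(1+6\sqrt n)\max_S|v(S)-v'(S)|$.

Every run ends within $\tau L$ of its starting point. Comparing with a singleton coalition gives $|v(S)-v'(S)|\le4\tau L^2$, which proves (9) when $\Delta>K/8$. Assume from now on that $\Delta\le K/8$.

**Choosing a subsequence.** Sign the vectors $u_i$, keep the points with a plus sign, and repeat. Do this $j$ times, where $p=2^{-j}$ satisfies $K/4<ps\le K/2$. Call the remaining set $T$. Each round halves the previous prefix error and adds at most $\Delta/2$. Thus every prefix $I$ of $S$ satisfies

$$\Big\|\sum_{i\in I}(\mathbf 1_T(i)-p)\,u_i\Big\|\le\Delta .$$

The first coordinate gives $\big||T|-ps\big|\le\Delta$, so $K/8<|T|\le K$. With $q_i=\mathbf 1_T(i)/|T|-1/s$, it follows that

$$\Big\|\sum_{i\in I}q_iu_i\Big\|\le\frac{\Delta+\sqrt3\,\Delta}{|T|}\le\eta,\qquad\text{where }\eta=\frac{24\Delta}K .$$

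**Comparing the runs.** Consider the first problem. Run $S$ and $T$ side by side, with the second run idle at points outside $T$. Call the iterates $w$ and $\tilde w$.

Let $\xi$ be the sum of $-\alpha_eq_ig_{e,i}$ over the steps $(e,i)$ taken so far. By Cauchy–Schwarz over $e$, the completed passes contribute at most $L\tau\eta$ to $\|\xi\|$. The current pass contributes at most the same amount. Hence $\|\xi\|\le2L\tau\eta$ throughout.

The remainder $f=\tilde w-w-\xi$ starts at zero and is unchanged at points outside $T$. At a point $i\in T$, with $\alpha=\alpha_e/|T|$, it becomes

$$f_+=f-\alpha\big(\nabla\ell_i(\tilde w)-\nabla\ell_i(w)\big).$$

These step sizes $\alpha$ sum to $\tau$. By smoothness,

$$\|f_+\|+2L\tau\eta\le(1+\alpha\beta)\big(\|f\|+2L\tau\eta\big).$$

In the convex case, a gradient step of size $\alpha\le2/\beta$ is nonexpansive (Hardt, Recht, and Singer 2016). Applying this to the points $\tilde w$ and $w+\xi$ gives the stronger bound $\|f_+\|\le\|f\|+\alpha\beta\|\xi\|$.

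In both cases the final iterates satisfy $\|\tilde w-w\|\le2L\tau\eta\Gamma$, so $|v(S)-v(T)|\le2L^2\tau\eta\Gamma$. The same bound holds for $v'$ with the same $T$. Since $v(T)=v'(T)$, this proves (9). ∎

### A.8 Proof of Theorem 6

Let $z_i=x_i=\pm1$, in equal numbers. Apply Lemma 4 to

$$h(x)=x\,\chi(x/r_1)-\alpha\,r_2\tanh(x/r_2),\qquad r_2=K^{-1/2},$$

and take the problem with utility $v^+$. The parameters $\alpha,r_1\in(0,1]$ are chosen below. Put $t_k=\mathbb E_k[X\,h(X/k)]=P_k-\alpha N_k$, where

$$P_k=\mathbb E_k\Big[\frac{X^2}k\,\chi\Big(\frac X{kr_1}\Big)\Big]\ge0,\qquad N_k=\mathbb E_k\Big[X\,r_2\tanh\frac X{kr_2}\Big]\ge0 .$$

Since $h$ is odd, all layer means $\mu_k$ vanish. The numbers $\psi_{i,k}$ depend on $i$ only through $x_i$ and sum to zero, so $\psi_{i,k}=\gamma Bx_it_k/n$. With $t_0=0$, equation (3) and Lemma 1 give

$$x_i\phi_i^k=\gamma B\Big(\frac{t_{k+1}}{k+1}+\frac{t_k}{n-k}\Big),\qquad x_i\varphi_i=\frac{\gamma B}n\sum_{k=1}^{n-1}\omega_kt_k .$$

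**Small layers.** For $1\le k\le K\le n/2$, Lemma 5 gives $X^2\ge k/16$ with probability at least $p_0$. Hence $N_k\ge c_1\sqrt{k/K}$ for an absolute constant $c_1\in(0,1]$. Also $P_k\le kr_1^2$, since its integrand vanishes unless $|X|\le kr_1$. Choose $r_1^2=\alpha c_1/(2K)$. Then $t_k<0$ for all $1\le k\le K$, which proves the first claim.

**The Shapley value.** By Lemma 5, $\omega_kN_k\le\min\{r_2\sqrt{2\omega_k},\,2/k\}$. Using the first bound for $k\le K$ and the second for $k>K$ gives

$$\sum_k\omega_kN_k\le6+2\ln(n/K).$$

For $k\ge8/(p_0r_1^2)$, Chebyshev's inequality gives $\Pr(|X|>kr_1/2)\le p_0/2$. Lemma 5 then gives $\omega_kP_k\ge c_2/k$, where $c_2\in(0,1]$ is absolute and does not depend on $\alpha$.

Choose $\alpha=c_2/4$. Then $8/(p_0r_1^2)$ is an absolute constant times $K$, and

$$\sum_k\omega_kt_k\ge\frac{c_2}2\ln\frac nK-O(1).$$

This is at least $\frac{c_2}4\ln(n/K)$ once $n/K$ exceeds an absolute constant. ∎

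### A.9 Proof of Theorem 7

**Part (a).** Fix $S$ with $|S|>K$. Let $g_i$ and $g_i'$ be the vectors of Lemma 2 for the two problems. The stacked vectors $(g_i,g_i')\in\mathbb R^{2d}$ have norm at most $\sqrt2L$. By Lemma 3, or by (2) when $d\ge K$, some $K$-subset $T\subseteq S$ satisfies

$$\|\bar g_T-\bar g_S\|^2+\|\bar g'_T-\bar g'_S\|^2\le\frac{4d_KL^2}{K^2}.$$

Since $v(T)=v'(T)$, Lemma 2 gives $|v(S)-v'(S)|\le B\theta$. By Lemma 1 and (1),

$$\|\varphi-\varphi'\|_1\le B\theta+6B\theta\sqrt{k_0}+\sum_{k=k_0+1}^{n-1}\frac{4B}k .$$

These terms were bounded in the proof of Theorem 3.

**Part (b).** Let $m=d-2$. Fix signs $x_i$ with sum zero, setting one of them to 0 if $n$ is odd. Draw the $y_i$ independently and uniformly from $[-m^{-1/2},m^{-1/2}]^m$. Apply Lemma 4 to the function (6), with $y_0=0$ and $r=(nK)^{-1/4}$. Select one of the two problems by a fair coin.

Fix a coalition $T$ of size $k\le K$. The coordinates of $\bar y_T$ are independent and log-concave, each with variance $1/(3mk)$. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ (Lovász and Vempala 2007, Lemma 5.5). A ball of radius $r$ in $\mathbb R^m$ has volume at most $(2\pi er^2/m)^{m/2}$. Therefore, when $n/K\ge52^4$,

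$$\Pr\big(h(\bar z_T)\ne0\big)\le(6\pi eKr^2)^{m/2}\le\big(52\sqrt{K/n}\big)^{m/2}\le(K/n)^{m/8}.$$

Fix the internal randomness of the method, and consider the queries it makes when every answer is zero. Let $\mathcal Z$ be the event that $h$ vanishes on all of these coalitions. By the union bound, $\Pr(\mathcal Z)\ge3/4$. On $\mathcal Z$, the method returns the same output for both problems, so its error averaged over the coin is at least $\|\varphi^+\|_1$.

Now fix $S$ of size $k\ge3/r^2$. Since $\mathbb E\|\bar y_S\|^2=1/(3k)$, we have $\|\bar y_S\|\le r/2$ with probability at least $1/2$. This event and $\mathcal Z$ occur together with probability at least $1/4$. The sum $X$ does not depend on the $y_i$. Lemma 5 and (7) therefore give

$$\mathbb E\big[\mathbf 1_{\mathcal Z}\,\|\varphi^+\|_1\big]\ge cB\sum_{3\sqrt{nK}\le k<n}\frac1k ,$$

and the sum is at least $\frac18\ln(n/K)$ when $n/K\ge52^4$.

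Averaging over the internal randomness shows that some fixed problem forces expected error $\Omega(B\ln(n/K))$. ∎
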